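# MARGINAL SIGMOID REGRESSION HAS A SUPERLINEAR BUT NEARLY LINEAR NUMBER OF LOCAL MINIMA IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Nonlinear independence screening ranks covariates by fitting to each of them a sigmoid with an unknown coefficient and an unknown transition rate. We ask how many local minima this two-parameter least squares problem can have with $n$ observations. Existing arguments give a linear lower bound and an exponential upper bound. We show that no linear upper bound holds: there are data sets with at least $(1/\pi-o(1))\,n\log n$ local minima. Moreover, for a random sample from any continuous covariate distribution, some response vector produces at least a constant multiple of $n\log n$ of them. Conversely, under mild conditions on the covariate density, the number of local minima is $O_p(n\log^6n)$ simultaneously for all nonzero response vectors, with no restriction on the transition rate. The lower bound comes from the poles of the sigmoid, and the upper bound uses the fourth moment of the Riemann zeta function. Bounds of the same orders hold when the coefficient is kept fixed.

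*Key words and phrases:* Independence screening, local minima, nonlinear least squares, Riemann zeta function, sigmoid function.

## 1. Introduction

Marginal screening is a common first step in high-dimensional regression. One fits a small model for each covariate and keeps the covariates that fit best. For linear models (Fan and Lv (2008)), generalized linear models (Fan and Song (2010)), and additive models in a spline basis (Fan, Feng, and Song (2011)), each marginal fit is a convex problem.

Convexity is lost when the components contain nonlinear parameters. To reconstruct gene regulatory networks, Wu et al. (2014) combined the nonnegative garrote with a nonlinear independence screening (NLIS) step, using the centered sigmoid

$$f(x,\alpha)=\frac1{1+e^{-\alpha x}}-\frac12 .$$

For a covariate with observed values $\boldsymbol x=(x_1,\dots,x_n)^T$ and a response vector $\boldsymbol y$, NLIS minimizes

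$$\mathrm{RSS}(\beta,\alpha)=\sum_{i=1}^n[y_i-\beta f(x_i,\alpha)]^2,\qquad \beta\in\mathbb R,\ \alpha>0. \tag{1.1}$$

Those authors pointed out that such objectives often have several local minima, and their Condition (B5) assumes that a suitable one is used. It is natural to ask how many there can be. The marginal model is misspecified by construction, and it is also fitted to permuted data, so we make no assumption on $\boldsymbol y$. Let $N(\boldsymbol x,\boldsymbol y)$ be the number of local minima of (1.1), and put

$$N^*(\boldsymbol x)=\sup_{\boldsymbol y\ne0}N(\boldsymbol x,\boldsymbol y).$$

The closest earlier work concerns neural networks. Sontag and Sussmann (1989) found a spurious local minimum for a single sigmoid unit. Ding, Li, and Sun (2019) showed that suitable responses produce such minima for networks with generic inputs. Auer, Herbster, and Warmuth (1996) constructed $n$ examples on which a unit with $p$ weights has $\lfloor n/p\rfloor^p$ local minima, which is linear in $n$ for one weight. For (1.1), interpolation likewise gives $N^*(\boldsymbol x)\ge n-2$.

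The available upper bounds are far larger. Sontag (1996) used the theory of Khovanskii (1991) to obtain bounds that are exponential in a power of $n$. For (1.1), clearing denominators and applying Descartes' rule of signs gives $5^n$ for the number of isolated minima. Lezeau and Lotz (2026) obtained polynomial bounds for related counts, but these require the inner weights, whose role is played here by the $x_i$, to lie on a lattice. Kac–Rice calculations, such as those of Maillard, Ben Arous, and Biroli (2019), concern averages under a model for the data and do not bound $N^*$.

In this paper, we determine the order of $N^*(\boldsymbol x)$ for random covariates up to logarithmic factors:

$$n\log n\ \lesssim\ N^*(\boldsymbol x)\ \lesssim\ n\log^6n .$$

To our knowledge, neither a superlinear lower bound nor a polynomial upper bound uniform in the response was previously known. In particular, the number of local minima can exceed any fixed multiple of the number of data values.

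Section 2 gives the lower bound, which applies to fixed designs. Section 3 gives the upper bound and treats the fit with a fixed coefficient. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Lower Bound for Marginal Sigmoid Regressions

### 2.1. Method

We assume throughout that the $|x_i|$ are distinct and nonzero. Since $f$ is odd in $x$, replacing $(x_i,y_i)$ by $(-x_i,-y_i)$ does not change (1.1), so we take all $x_i>0$. Write $a=\alpha/\pi$ and $\varphi(u)=\tanh(\pi u/2)$, so that $f(x,\alpha)=\varphi(ax)/2$. Let

$$A(a)=\sum_{i=1}^ny_i\varphi(ax_i),\qquad B(a)=\sum_{i=1}^n\varphi(ax_i)^2,\qquad S=\sqrt B,\qquad U=A/S .$$

Then $\mathrm{RSS}=\|\boldsymbol y\|^2-U^2+(\beta S/2-U)^2$. The best coefficient at a given rate is $\hat\beta=2A/B$, and the local minima of (1.1) correspond to the local maxima of $U^2$. If the analytic function $U$ is not constant, these maxima are strict and are zeros of $U'$. There is at least one between any two zeros of $A$. With $Z(\cdot)$ denoting the number of zeros in $(0,\infty)$, we have

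$$Z(A)-1\le N(\boldsymbol x,\boldsymbol y)\le Z(U'). \tag{2.1}$$

Let $r(u)=2u/(1+u^2)=\operatorname{sech}(\log u)$. The partial fraction expansion of the hyperbolic tangent is

$$\varphi(u)=\frac2\pi\sum_{k=1,3,5,\dots}\frac1k\,r\Big(\frac uk\Big). \tag{2.2}$$

On the scale $t=\log a$, the function $A$ is therefore a sum of copies of a single function $R(t)=\sum_iy_ir(e^tx_i)$, shifted by $\log1,\log3,\log5,\dots$. We choose $\boldsymbol y$ so that $R$ oscillates at a frequency of order $n$ under a sharply peaked envelope. The $k$th copy then dominates the others on an interval of length about $2/k$, where it contributes of order $n/k$ zeros. Summing over $k$ gives the logarithm.

### 2.2. Asymptotic properties

For $v>0$, let $\Lambda(v)=\sum_{i=1}^nr(vx_i)$. This is a smooth count of the observations that are of order $1/v$.

**Theorem 1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every design $\boldsymbol x$ and every $v>0$ with $\Lambda=\Lambda(v)\ge1$, there is a $\boldsymbol y\neq0$ such that, for all $1\le K\le\Lambda$, the objective (1.1) has at least*

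$$\frac\eta\pi\,\Lambda\log K-C_\eta\Lambda$$

*strict local minima with $\alpha\le\pi vK$. The coefficient $\hat\beta$ changes sign at least as many times on this range.*

**Remark 1.** If the $x_i$ are nearly equal, then $\Lambda(v)$ is nearly $n$ for a suitable $v$. Hence

$$\sup_{\boldsymbol x}N^*(\boldsymbol x)\ge(1/\pi-o(1))\,n\log n .$$

If the $x_i$ are i.i.d. copies of any continuous variable $X$, the law of large numbers gives

$$\liminf_{n\to\infty}\frac{N^*(\boldsymbol x)}{n\log n}\ge\frac{\Lambda_X}\pi\quad\text{a.s.},\qquad \Lambda_X=\sup_{v>0}\mathrm E\,r(v|X|)>0. \tag{2.3}$$

For the triangular covariates in the simulations of Wu et al. (2014), $\Lambda_X/\pi>0.24$. The sign changes persist under small perturbations of $\boldsymbol y$.

**Remark 2.** The number of sign changes depends on the logistic form. For the probit curve, $A(0)=0$ and $A'$ is an $n$-term exponential sum in $\alpha^2$, so $\hat\beta$ changes sign at most $n-1$ times. By Theorem 1, this rule fails by an unbounded factor for sums of the form $\sum_iy_i\tanh(\alpha x_i)$.

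**Remark 3.** The garrote of Wu et al. (2014) starts from the joint least squares fit of $\sum_{j\le p}\beta_jf(X_j,\alpha_j)$. Following Auer, Herbster, and Warmuth (1996), let each covariate vanish outside its own block of observations. The joint objective then separates. It can thus have at least $\{(1/\pi-o(1))(n/p)\log(n/p)\}^p$ strict local minima as $n/p\to\infty$.

## 3. Upper Bound for Random Covariates

### 3.1. Asymptotic properties

The upper bound uses two conditions on the covariate.

(C1) The $x_i$ are i.i.d. copies of a bounded random variable $X$ that has a bounded density.

(C2) This density is bounded away from zero in a neighborhood of $0$.

For a centered covariate, both follow from Condition (A4) of Wu et al. (2014). We do not need their compactness or local convexity conditions.

**Theorem 2.** *Suppose* (C1) *and* (C2) *hold. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all large $n$,*

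$$\mathrm P\Big\{\Big(\frac{\Lambda_X}\pi-\varepsilon\Big)n\log n\le N^*(\boldsymbol x)\le C_\varepsilon\,n\log^6n\Big\}\ge1-\varepsilon .$$

**Remark 4.** The event in Theorem 2 involves only the covariate. The upper bound therefore covers arbitrary errors, discrete responses, all permutations of the data, and residuals computed from the same sample.

**Remark 5.** The proof counts zeros through the growth of analytic functions, as in Roytwarf and Yomdin (1997). This requires showing that no combination of the $n$ sigmoids is extremely small on a whole dyadic interval of rates. As in random matrix theory (Rudelson and Vershynin (2008)), we reduce this to bounding the distance from one sigmoid to the span of the others. The main step is Lemma 3, which shows that no $n$-dimensional space approximates the sigmoids too well at any scale up to $n$. It uses the fact, familiar from Salem (1953), that the Mellin transform of the logistic function contains the zeta function.

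### 3.2. Updating the transition rate

The garrote iteration of Wu et al. (2014) also updates transition rates with the coefficients held fixed. For one covariate, this is the problem of training a logistic unit with one weight. Let $N^\circ(\boldsymbol x)$ be the supremum, over $\beta\ne0$ and all $\boldsymbol y$, of the number of local minima of $\alpha\mapsto\mathrm{RSS}(\beta,\alpha)$.

**Theorem 3.** *The conclusion of Theorem 2 holds for $N^\circ(\boldsymbol x)$, with $\Lambda_X/(2\pi)$ in place of $\Lambda_X/\pi$.*

The lower bound here uses responses outside the range of $\beta f$, which the construction of Auer, Herbster, and Warmuth (1996) does not. The upper bound covers both cases.

## 4. Discussion

For random covariates, the worst-case number of local minima in an NLIS fit is $n^{1+o(1)}$ and is not $O(n)$. We have not determined the power of the logarithm, and we conjecture that $n\log n$ is the true order. Of the five extra logarithms in Theorem 2, four come from the zeta function and one from a union bound over the observations. Whether a polynomial upper bound holds for every fixed design also remains open.

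Our results count local minima without regard to their depth. The responses in Theorem 1 are highly oscillatory, and we do not claim that they are typical. The theorem shows that any guarantee of few local minima must use assumptions on the response, however regular the covariate distribution is.

## Appendix: Proofs

We write $\mathrm i$ for the imaginary unit.

### A.1. Proof of Theorem 1

By rescaling, take $v=1$. We may assume that $\Lambda$ exceeds a constant depending on $\eta$, since otherwise the bound is negative for large $C_\eta$. Fix an even $m$ with $14\eta^{m-2}<1$, and let $\delta=2\pi m/\Lambda\le1/2$. Define

$$\Theta(t)=2\sum_i\arctan(e^tx_i),\qquad\text{so that}\qquad\Theta'(t)=\sum_i\operatorname{sech}(t+\log x_i)\ge\Lambda e^{-|t|}.$$

The function $\sin\Theta$ is a classical Chebyshev–Markov rational function of $e^t$; see Borwein and Erdélyi (1995). By the bound on $\Theta'$, it has $m$ distinct zeros $t_1,\dots,t_m$ in $(-\delta,\delta)$. Put

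$$R(t)=\frac{\sin\Theta(t)}{\prod_{j=1}^m\sinh(t-t_j)}.$$

With $a=e^t$,

$$\sin\Theta=\frac{\operatorname{Im}\prod_i(1+\mathrm iax_i)^2}{\prod_i(1+a^2x_i^2)},\qquad\sinh(t-t_j)=\frac{a^2-e^{2t_j}}{2ae^{t_j}}.$$

Since $m$ is even, $R=a\,P(a^2)/\prod_i(1+a^2x_i^2)$ for a nonzero polynomial $P$ of degree less than $n$. Partial fractions in $a^2$ give $R(t)=\sum_iy_ir(e^tx_i)$ for some $\boldsymbol y\ne0$. For this response, (2.2) gives

$$A(ke^\tau)=\frac2\pi\sum_{l\text{ odd}}\frac1l\,R\Big(\tau+\log\frac kl\Big). \tag{A.1}$$

Let $k\ge5$ be odd, with $b=\eta/k>\delta$. Call $\tau$ a test point if $|\tau|\le b-\delta$ and $|\sin\Theta(\tau)|=1$. At a test point, $|R(\tau)|\ge(\sinh b)^{-m}$. Hence, for odd $l\ne k$,

$$\Big|R\Big(\tau+\log\frac kl\Big)\Big|\le\rho_l^m|R(\tau)|,\qquad\rho_l=\frac{\sinh b}{\sinh(|\log(k/l)|-b)} .$$

The largest $\rho_l$ is $\rho_{k+2}$, which tends to $\eta/(2-\eta)<\eta$ as $k\to\infty$. So all $\rho_l\le\eta$ when $k\ge k_0(\eta)$.

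Now write $l=k+2j$. Using $\tanh b\le1/k$ and $(k^2+l^2)/k\le(k+l)(1+2|j|/k)$, we find

$$\rho_l=\frac{2kl\tanh b}{|k^2-l^2|-(k^2+l^2)\tanh b}\le\frac{2l}{(k+l)(2|j|-1-2|j|/k)}\le\frac{4l}{(k+l)|j|}.$$

Thus $(k/l)\rho_l^2\le4/j^2$, and

$$\sum_{l\ne k}\frac kl\rho_l^m\le\eta^{m-2}\sum_{j\ne0}\frac4{j^2}\le14\eta^{m-2}<1 .$$

By (A.1), $A(ke^\tau)$ has the sign of $R(\tau)$ at every test point.

There are at least $(2/\pi)\Lambda e^{-1/k}(b-\delta)-1$ test points. Consecutive ones give opposite signs of $R$ unless some $t_j$ lies between them. The number of sign changes of $A(e^t)$ on $|t-\log k|\le b$ is therefore at least

$$\frac{2\eta\Lambda}{\pi k}-\frac\Lambda{k^2}-5m-2 .$$

These intervals are disjoint for $k\ge k_0$, because $\rho_{k+2}<1$. Sum over odd $k$ with $k_0\le k\le\eta K/(4\pi m)$. For these $k$ we have $b>\delta$ and $ke^b\le K$, and $\sum1/k\ge\frac12\log K-C_\eta$. This proves the claim on sign changes. A strict local minimum lies between any two zeros of $A$, so the theorem follows after increasing $C_\eta$. ∎

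### A.2. Three analytic lemmas

Below, $c$ and $C$ are positive constants that may change from line to line and may depend on the law of $X$. We take $n$ large and put $L_n=n\log^4n$.

**Lemma 1.** *Let $\mathcal D\subset\mathbb C$ be open and connected, $E\subset\mathcal D$ compact, and $I\subset\mathcal D$ a closed segment of length $|I|>0$. There is a $C=C(\mathcal D,E,I)$ such that the following holds. If $F$ is holomorphic with $|F|\le1$ on $\mathcal D$, and $\max_E|F|\ge e^{-L}$ for some $L\ge1$, then $F$ has at most $CL$ zeros in $I$, and*

$$\big|\{z\in I:|F(z)|<e^{-CLu}\}\big|\le e^{-u}|I|\qquad(u\ge1).$$

*In particular, $\max_I|F|\ge e^{-CL}$ and $\int_I\log(1/|F|)\le2CL|I|$.*

*Proof.* This is standard. Cover $I$ by finitely many small discs. The three circles theorem, applied along finite chains of discs starting from $E$, gives a point in each of them where $|F|\ge e^{-CL}$. About these points apply Jensen's formula and Cartan's estimate (Levin (1996, Lecture 11)). The latter states that if $G$ is holomorphic on $|z|\le2e\rho$ and $|G(0)|=1$, then $\log|G|\ge-\log(15e^3/\theta)\log\max|G|$ on $|z|\le\rho$, outside discs whose radii sum to at most $\theta\rho$. Take $\theta=ce^{-u}$. ∎

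Let $\Sigma=\{z\neq 0:|\arg z|<\pi/6\}$ and $\Omega=\Sigma\cup\{|z|<1/2\}$. The set $\Omega$ is star-shaped about $0$, and $\varphi$ is holomorphic and bounded on it.

**Lemma 2.** *If all $x_i\in(0,1]$, then $U$ extends holomorphically to $\Omega$, with $|U|\le\sqrt2\,\|\boldsymbol y\|$.*

*Proof.* The convex cone $\Sigma$ is closed under taking reciprocals, so (2.2) shows that $\varphi$ maps $\Sigma$ into itself. Hence $\operatorname{Re}B(a)\ge\frac12\sum_i|\varphi(ax_i)|^2>0$ on $\Sigma$, and the Cauchy–Schwarz inequality gives the bound there. For $|u|<1/2$, the function $\varphi(u)/u=(4/\pi)\sum_k(k^2+u^2)^{-1}$ takes values in $\Sigma$. The same argument then applies on the disc to $U=(A/a)/\sqrt{B/a^2}$. ∎

Let $\mathcal H$ be the real space $L^2[-1,1]$, and write $\varphi_z(t)=\varphi(ze^t)$. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex functions.

**Lemma 3.** *For every subspace $V\subset\mathcal H$ with $\dim V\le n$ and every $w\in[1,n]$, there are a unit vector $\psi\perp V$ and a $z\in[w/e,ew]$ with $|\langle\psi,\varphi_z\rangle|\ge e^{-CL_n}$.*

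*Proof.* Let $\gamma(t)=\varphi(e^t)$. Let $q$ be the smallest odd integer exceeding $C_0L_n$, with $C_0$ chosen in Step 4.

*Step 1: a differential operator that turns $\gamma$ into spikes.* With $T_q$ the Chebyshev polynomial, define

$$\kappa(t)=\operatorname{sech}t\,\Big\{\frac{T_q(\tanh t)}{q\tanh t}\Big\}^2\ge0 .$$

Write $\tanh t=\sin\theta$, where $|\tanh t|\le|\theta|\le\min(|t|,\pi/2)$. The squared factor is the Fejér kernel $\{\sin q\theta/(q\sin\theta)\}^2$. It is bounded by $C(1+q|\theta|)^{-2}$, and its derivative in $\theta$ is bounded by $Cq(1+q|\theta|)^{-2}$.

It follows that $\kappa$ and $e^{t/2}\kappa$ have integrals at most $C/q$, and that $e^{t/2}\kappa$ has total variation at most $C$. Therefore

$$\Big|\int e^{(1/2+\mathrm i\omega)t}\kappa(t)\,dt\Big|\le\frac C{q+|\omega|}. \tag{A.2}$$

Also, $\kappa(t)\ge1/2$ for $|t|\le1/q$.

The $j$th derivative of $\operatorname{sech}t$ is $\operatorname{sech}t$ times a polynomial of exact degree $j$ in $\tanh t$. Hence $\kappa=\sum_{j<2q}b_j\operatorname{sech}^{(j)}$ for some real $b_j$. Integrating gives $0<b_0\le C/q$. Since $\operatorname{sech}(\mathrm i\pi/2+z)=1/(\mathrm i\sinh z)$, the number $j!|b_j|$ is the modulus of the coefficient of $z^{-j-1}$ in $\kappa(\mathrm i\pi/2+z)$. Cauchy's estimate on $|z|=1$ gives

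$$j!\,|b_j|\le C^q. \tag{A.3}$$

By (2.2),

$$G(t):=e^{t/2}\Big\{\sum_jb_j\gamma^{(j)}(t)-b_0\Big\}=e^{t/2}\Big\{\frac2\pi\sum_{k\text{ odd}}\frac{\kappa(t-\log k)}k-b_0\Big\}.$$

Let $G_s=G(s+\cdot)\in\mathcal H$ and $s_0=\log w$.

*Step 2: the energy of the spikes.* There are at least $cw$ odd $k$ with $|\log k-s_0|\le3/4$. Since $q/n\to\infty$, the intervals $|t-\log k|\le1/q$ are disjoint for these $k$. On each of them the expression in braces is at least $1/(\pi k)-C/q\ge1/(2\pi k)$, so $G^2\ge c/w$. Thus

$$\int_{s_0-1}^{s_0+1}\|G_s\|^2ds\ge\int_{s_0-1}^{s_0+1}G(t)^2dt\ge\frac cq. \tag{A.4}$$

*Step 3: the energy captured by a subspace.* For $\sigma=1/2+\mathrm i\omega$ we have the classical formulas

$$\int e^{\sigma t}\{1-\gamma(t)\}\,dt=2\pi^{-\sigma}\Gamma(\sigma)(1-2^{1-\sigma})\zeta(\sigma),\qquad\int e^{\sigma t}\operatorname{sech}t\,dt=\frac\pi{\cos(\pi\sigma/2)},$$

and $|\Gamma(\sigma)\cos(\pi\sigma/2)|^2=\pi/2$. Applying $\sum_jb_j(d/dt)^j$ to $1-\gamma$ and to $\operatorname{sech}$ multiplies both transforms by the same factor. By (A.2), the Fourier transform of $G$ therefore satisfies

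$$|\hat G(\omega)|\le\frac{C\,|\zeta(1/2+\mathrm i\omega)|}{q+|\omega|}.$$

We use the fourth moment bound $\int_{-T}^T|\zeta(1/2+\mathrm i\omega)|^4d\omega\le CT\log^4T$ for $T\ge2$ (Ingham (1926)). Summing over dyadic ranges gives $\int|\hat G|^4\le Cq^{-3}\log^4q$. By Plancherel's theorem, the same bound holds for $\int\mathcal G^2$, where $\mathcal G(u)=\int G(s)G(s+u)\,ds$.

Let $\Pi$ be the orthogonal projection onto $V'=\{e^{t/2}(F+c'):F\in V,\ c'\in\mathbb R\}$. Its kernel has $L^2$ norm at most $\sqrt{n+1}$, so

$$\int_{\mathbb R}\|\Pi G_s\|^2ds=\int_{-1}^1\!\int_{-1}^1\Pi(t,t')\,\mathcal G(t-t')\,dt\,dt'\le\frac Cq\Big(\frac{n\log^4q}q\Big)^{1/2}. \tag{A.5}$$

*Step 4: conclusion.* For large $C_0$, the right side of (A.5) is less than half that of (A.4). Hence $\operatorname{dist}(G_s,V')^2\ge c/q$ for some $s$ with $|s-s_0|\le1$. Since $e^s\le q$, the function $\sum_jb_j\gamma^{(j)}(s+\cdot)$ is at distance at least $c/q$ from $V$. So there is a unit $\psi\perp V$ for which $D(z)=\langle\psi,\gamma(z+\cdot)\rangle$ satisfies

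$$\Big|\sum_jb_jD^{(j)}(s)\Big|\ge c/q .$$

By (A.3) and Cauchy's estimate, $|D|\ge e^{-Cq}$ somewhere on the circle $|z-s|=1/4$. The function $D(s_0+\cdot)$ is bounded by an absolute constant on the strip $|\operatorname{Im}z|<\pi/6$. Lemma 1 now gives a point of $[s_0-1,s_0+1]$ where $|D|\ge e^{-Cq}$. ∎

### A.3. Three lemmas on the random design

Rescaling the covariate only rescales $\alpha$. Under (C1) and (C2), we may therefore assume that the $x_i$ lie in $(0,1]$, have density at most $C$, and satisfy $\mathrm P(x_i\le u)\ge cu$ for $u\le1$.

Let $\mathcal M$ be the set of powers of two in $[1,n]$, and let $x_{(1)}<x_{(2)}$ be the two smallest observations. Fix $K\ge1$ and put $\delta=1/(Kn)$. Constants $C_K$ may depend on $K$. Set $\mu_0=0$, $\mu_i=x_i$ for $1\le i\le n$, and $\mu_{n+1}=2x_{(1)}$. Let $\mathcal E_K$ be the event that the following hold.

(E1) $\delta\le x_{(1)}\le K/n$, $\ x_{(2)}-x_{(1)}\ge\delta$, and $\sum_ie^{-nx_i/10}\le K$.

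(E2) $B(1/e)\ge1+2\sup_\Omega|\varphi|^2$.

(E3) $\prod_{k\ne j}(1+\delta/|\mu_j-\mu_k|)\le n^{C_1}$ for $0\le j\le n+1$.

(E4) For all $M\in\mathcal M$, $y_0\in\mathbb R$, and $\boldsymbol y\in\mathbb R^n$,

$$\Big\|y_0+\sum_iy_i\varphi_{Mx_i}\Big\|_{\mathcal H}\ge e^{-C_2L_n\log n}\,(|y_0|+\|\boldsymbol y\|).$$

**Lemma 4.** *For suitable $C_1$ and $C_2$, $\liminf_n\mathrm P(\mathcal E_K)\ge1-C/K$.*

*Proof.* We have $\mathrm P(x_{(1)}<\delta)\le C/K$ and $\mathrm P(x_{(1)}>K/n)\le e^{-cK}$. Given a value $x_{(1)}\le K/n$, the other observations have density at most $C$, so the gap condition fails with probability at most $C/K$. The sum in (E1) has bounded expectation. Thus (E1) fails with probability at most $C/K$. By the law of large numbers, (E2) holds with probability tending to one.

For (E3), first note that with probability tending to one, $|x_i-2x_j|\ge n^{-3}$ for all $i,j$, including $i=j$. Any single factor involving $\mu_0$ or $\mu_{n+1}$ is then at most $1+n^2$. For fixed $\mu\in[0,2]$,

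$$\mathrm E\,(1+\delta/|\mu-x_k|)^{1/2}\le1+Cn^{-1}\log n .$$

Condition on $x_i$ and take $\mu\in\{0,x_i,2x_i\}$. The square root of the product over the other observations has expectation at most $n^C$. Markov's inequality and a union bound give (E3) with probability tending to one.

For (E4), fix $i$ and $M$, and condition on the other observations. Let $V$ be the span of $1$ and the $\varphi_{Mx_j}$, $j\ne i$. Cover $[0,M]$ by $I_1=[0,1]$ and $I_w=[w/2,w]$ for $w=2,4,\dots,M$. For each $w$, take $\psi$ from Lemma 3. Apply Lemma 1, with $u=2\log n$, to a constant multiple of $z\mapsto\langle\psi,\varphi_{wz}\rangle$. The domain is $\Omega/e$ when $w=1$ and $\Sigma$ otherwise. We obtain

$$\operatorname{dist}(\varphi_z,V)\ge e^{-CL_n\log n}$$

for all $z$ outside a fraction $n^{-2}$ of $I_w$. The density of $Mx_i$ is at most $C/M$, so this bound fails at $z=Mx_i$ with probability at most $Cn^{-2}$.

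With probability tending to one, the bound therefore holds for all $i$ and $M$. Each $|y_i|$ is then at most $e^{CL_n\log n}$ times the left side of (E4). The triangle inequality gives a bound of the same form for $|y_0|$. ∎

The next lemma accounts for the denominator $S$, by showing that $U$ cannot be nearly constant. For $M\in\mathcal M$, let $Q_M\in[1,\infty]$ be the smallest number such that

$$\max_{M/e\le a\le e^3M}|U'(a)|\ge e^{-Q_M}\|\boldsymbol y\|\qquad\text{for all }\boldsymbol y .$$

**Lemma 5.** *For every $M\in\mathcal M$, $\mathrm E[Q_M;\mathcal E_K]\le C_KL_n\log n$.*

*Proof.* On $\mathcal E_K$ there is a first index $i$ with $Mx_i\le K$. Fix $i$ and the other observations, and treat $z=Mx_i$ as a variable. Let $V$ be as in the proof of (E4), and let $B_0(a)=\sum_{j\ne i}\varphi(ax_j)^2$.

We may assume that (E4) holds for vectors with $y_i=0$, and that $B_0(a)\ge2\sup_\Omega|\varphi|^2$ for $a\ge1/e$. Both statements follow from $\mathcal E_K$, and neither involves $x_i$. Put

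$$S_z(t)=\{B_0(Me^t)+\varphi_z(t)^2\}^{1/2}.$$

For $|t|\le1$, this is holomorphic in $z\in\Omega/e$, is bounded by $C\sqrt n$, and is real when $z$ is purely imaginary.

Take $\psi\perp V$ from Lemma 3 with $w=1$, and define

$$d_1(z)=\langle\psi,\varphi_z\rangle,\qquad d_2(z)=\langle\psi,S_z\rangle .$$

By Lemma 1 there is a $\xi\in[1/20,1/10]$ with $|d_1(\mathrm i\xi)|\ge e^{-CL_n}$. Let $t^*=\log(1/\xi)\in[2,3]$.

Elements of $V$ extend analytically to all real $t$. For $F\in\mathcal H$, let $\ell(F)$ be the value at $t^*$ of the projection of $F$ onto $V$, and extend $\ell$ linearly to complex $F$. By (E4), $\|\ell\|\le e^{CL_n\log n}$. For $F$ continuous on $[-1,3]$, let $\mathcal L(F)=F(t^*)-\ell(F)$, so that $\mathcal L$ vanishes on $V$. For real $z\ge0$, define

$$\Delta(z)=d_1(z)\mathcal L(S_z)-d_2(z)\mathcal L(\varphi_z)=d_1(z)S_z(t^*)-W(z),$$

where

$$W(z)=d_2(z)\varphi(z/\xi)+d_1(z)\ell(S_z)-d_2(z)\ell(\varphi_z).$$

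We first show that $\Delta$ is rarely very small. To remove its square root and its poles, set

$$\Phi(z)=\cosh^2\Big(\frac{\pi z}{2\xi}\Big)\Big[d_1(z)^2\{B_0(M/\xi)+\varphi(z/\xi)^2\}-W(z)^2\Big].$$

This function is holomorphic on $(\Omega/e)\cap\{|z|<K+1\}$, and is bounded there by $e^{C_KL_n\log n}$. At $z=\mathrm i\xi$, only the terms containing $\varphi(z/\xi)^2$ survive. Since $d_1(\mathrm i\xi)$ is purely imaginary and $d_2(\mathrm i\xi)$ is real,

$$\Phi(\mathrm i\xi)=d_2(\mathrm i\xi)^2-d_1(\mathrm i\xi)^2\ge|d_1(\mathrm i\xi)|^2\ge e^{-CL_n}.$$

On $[0,K]$, factoring the difference of squares gives $|\Phi|\le e^{C_KL_n\log n}|\Delta|$. Lemma 1 then yields

$$\int_0^K\log^+\frac1{|\Delta(z)|}\,dz\le C_KL_n\log n. \tag{A.6}$$

Now let $z=Mx_i$ and assume $\mathcal E_K$. Given $\boldsymbol y$, put

$$\lambda=U(M),\qquad F(t)=A(Me^t)-\lambda S(Me^t),\qquad\|F\|_\infty=\max_{[-1,3]}|F| .$$

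Modulo $V$, we have $F=y_i\varphi_z-\lambda S_z$. Therefore

$$d_1(z)\mathcal L(F)-\langle\psi,F\rangle\mathcal L(\varphi_z)=-\lambda\Delta(z),$$

and so $|\lambda\Delta(z)|\le e^{CL_n\log n}\|F\|_\infty$. By (E4), $\|\boldsymbol y\|\le e^{CL_n\log n}(\|F\|_\infty+|\lambda|)$. Finally, $F=S\cdot(U-U(M))$ gives $\|F\|_\infty\le e^3n^{3/2}\max|U'|$, with the maximum taken over $[M/e,e^3M]$. These three inequalities imply

$$Q_M\le CL_n\log n+\log^+\frac1{|\Delta(Mx_i)|}.$$

By (A.6), integrating over $x_i\le K/M$ gives at most $C_KM^{-1}L_n\log n$. The probability that $x_1,\dots,x_{i-1}$ all exceed $K/M$ is at most $(1-c/M)^{i-1}$. Summing over $i$ proves the lemma. ∎

**Lemma 6.** *On $\mathcal E_K$, if $U'$ is not identically zero, it has at most $n$ zeros with $a\ge C_Kn\log n$.*

*Proof.* We use the variable $\alpha=\pi a$. Give the series $\sum_\mu c_\mu e^{-\mu\alpha}$ the submultiplicative norm $\sum_\mu|c_\mu|e^{-\mu n}$. For $1\le i\le n$, let

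$$F_i=1-\varphi(ax_i)=2\sum_{m\ge1}(-1)^{m-1}e^{-mx_i\alpha}.$$

By (E1), the norms of the $F_i$ sum to at most $C_K$. So $H=n-B=\sum_{i=1}^n(2F_i-F_i^2)$ also has norm at most $C_K$. Using the binomial series, define

$$F_0=\frac S{\sqrt n}=\Big(1-\frac Hn\Big)^{1/2},$$

$$F_{n+1}=n(F_0-1)+\sum_{i=1}^nF_i=\frac12\sum_{i=1}^nF_i^2-\frac{H^2}{8n}-\frac{H^3}{16n^2}-\cdots .$$

Both have norm at most $C_K$. The smallest exponent in $F_{n+1}$ is $2x_{(1)}\le2K/n$, with coefficient $2-2/n$. Its other exponents are at least $\min(3x_{(1)},x_{(1)}+x_{(2)})$. It follows from (E1) that, for every $0\le j\le n+1$,

$$F_j=c_je^{-\mu_j\alpha}\Big(1+\sum_{\nu\ge\delta}c_{j,\nu}e^{-\nu\alpha}\Big),\qquad c_j\ne0,\qquad\sum_{\nu\ge\delta}|c_{j,\nu}|e^{-\nu n}\le C_K .$$

For $l\le n+1$, expand the Wronskian $\mathcal W(F_0,\dots,F_l)$ multilinearly. Each term contains a Vandermonde determinant in the numbers $\mu_j+\nu_j$, where $\nu_j=0$ or $\nu_j\ge\delta$. By Bernoulli's inequality and (E3), its ratio to the Vandermonde determinant in the $\mu_j$ has modulus at most

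$$\prod_j\prod_{k\ne j}\Big(1+\frac{\nu_j}{|\mu_j-\mu_k|}\Big)\le\prod_jn^{C_1\nu_j/\delta}.$$

Let $\alpha\ge n+(C_1+2)\delta^{-1}\log n$. Relative to the term with all $\nu_j=0$, the other terms have total modulus at most $(1+C_Kn^{-2})^{n+2}-1<1$. So none of these Wronskians vanishes on this range, and neither does

$$\mathcal W\big((F_1/F_0)',\dots,(F_l/F_0)'\big)=\mathcal W(F_0,\dots,F_l)/F_0^{l+1}.$$

If all the initial Wronskians of $n+1$ functions are nonzero on an interval, a nontrivial combination of them has at most $n$ zeros there (Karlin and Studden (1966, Chapter XI)). The span of $F_0,\dots,F_{n+1}$ contains the constants, and hence contains $A$. Thus $U'$ is a combination of the $(F_j/F_0)'$, and the lemma follows. ∎

### A.4. Proof of Theorem 2

The lower bound is (2.3). For the upper bound, work on $\mathcal E_K$. By Lemma 5 all $Q_M$ are almost surely finite there, so $U$ is nonconstant for every $\boldsymbol y\ne0$. Take $\|\boldsymbol y\|=1$, and let $M_*=\max\mathcal M>n/2$.

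*Small and moderate rates.* By Lemma 2 and Cauchy's estimate, $MU'(Mz)$ is bounded by a constant on a fixed neighborhood of $[1/e,50]$. When $M=1$, it is bounded on a neighborhood of $[0,50]$. By Lemma 1, $U'$ has at most $CQ_M$ zeros in $[M,50M]$ and at most $CQ_1$ zeros in $[0,1]$.

*Rates between $50M_*$ and $C_Kn\log n$.* For $\operatorname{Re}u>0$ we have $|1-\varphi(u)|\le2/(e^{\pi\operatorname{Re}u}-1)$. By (E1), $\sum_i|1-\varphi(ax_i)|\le C_K$ on the half-plane $\operatorname{Re}a>M_*/10$. There $|B-n|\le C_K$, so $U$ is holomorphic and $|U|\le C_K$. For large $n$, it follows that $|U'|\le1$ on $\operatorname{Re}a>M_*/5$.

Choose $a_0\in[M_*/e,e^3M_*]$ with $|U'(a_0)|\ge e^{-Q_{M_*}}$. Let the $a_j$ be the zeros of $U'$ in $[50M_*,C_Kn\log n]$. Dividing $U'$ by their Blaschke factors for the last half-plane gives

$$e^{-Q_{M_*}}\le\prod_j\frac{a_j-a_0}{a_j+a_0-2M_*/5}\le\exp\Big(-\sum_j\frac{M_*}{6a_j}\Big).$$

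So there are at most $C_KQ_{M_*}\log n$ such zeros.

*Larger rates.* These contribute at most $n$ zeros, by Lemma 6.

By (2.1), we conclude that on $\mathcal E_K$,

$$N^*(\boldsymbol x)\le C\sum_{M\in\mathcal M}Q_M+C_KQ_{M_*}\log n+n .$$

By Lemma 5, the expectation of the right side over $\mathcal E_K$ is at most $C_KL_n\log^2n=C_Kn\log^6n$. Choose $K$ large in Lemma 4 and apply Markov's inequality. ∎

### A.5. Proof of Theorem 3

We have $\mathrm{RSS}=\|\boldsymbol y\|^2-\beta\tilde U$, where $\tilde U=A-\lambda B$ and $\lambda=\beta/4$.

For the lower bound, take the response of Theorem 1, for which $A$ alternates in sign at $J+1$ points, say. After multiplying $\boldsymbol y$ by a large constant, $\tilde U$ alternates at the same points. The objective then has at least $J/2-1$ local minima in $\alpha$, and we conclude as in (2.3).

For the upper bound, we count the zeros of $\tilde U'$ on the same event $\mathcal E_K$. Define $Q_M$ with $\tilde U$ in place of $U$, and with $\|\boldsymbol y\|+|\lambda|$ in place of $\|\boldsymbol y\|$. Three changes are needed.

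1. In Lemma 5, replace $S_z$ by $S_z^2$ in the definitions of $d_2$, $\Delta$, and $W$. Take $\Phi(z)=\cosh^2\{\pi z/(2\xi)\}\Delta(z)$. This is holomorphic on the same domain, and $\Phi(\mathrm i\xi)=-d_1(\mathrm i\xi)$, so (A.6) holds. The rest of the proof applies to $F(t)=\tilde U(Me^t)-\tilde U(M)$, which equals $y_i\varphi_z-\lambda S_z^2$ modulo $V$.

2. In Lemma 6, take $F_0=1$ and $F_{n+1}=\sum_{i=1}^nF_i^2$. These have expansions of the required form with the same $\mu_j$. The span of $F_0,\dots,F_{n+1}$ contains both $A$ and $B$.

3. In Section A.4, use the bound $|\tilde U|\le C_Kn(\|\boldsymbol y\|+|\lambda|)$, which holds on $\Omega$ and on $\operatorname{Re}a>M_*/10$. The extra factor $n$ only replaces $Q_M$ by $Q_M+C_K\log n$ in the zero counts.

The resulting bound is again $O_p(n\log^6n)$. ∎
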